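# The Worst-Case Price of an Unknown Noise Spectrum in Hammerstein System Identification Is Twice the Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hasiewicz and Mzyk identify a finite impulse-response Hammerstein system with i.i.d. input from $M$ measurements, without modeling the correlated output noise, at rates slower than $M^{-1/2}$. This note determines how far identification without a noise model can go. Each noise spectrum defines a sequence $\rho_M$, which may decay faster than any power of $M$. If the inner signal has zero mean, no method can guarantee an error of smaller order, even when the spectrum is known. For each fixed $\alpha>0$, one estimator attains $\rho_{(1/2-\alpha)M}$ uniformly over wide-sense stationary linear noise, without knowing the spectrum. The fraction $1/2$ is sharp: above it, an exponential loss is unavoidable. The example showing this has uncorrelated but dependent innovations. For i.i.d. innovations, the best fraction is shown to lie between $1/2$ and $2/3$.**

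***Index Terms*—Adaptive estimation, correlated noise, Hammerstein system, lower bounds, spectral zeros.**

## I. Introduction

The two-stage method of Hasiewicz and Mzyk [1] admits any stable noise filter and never estimates it. With a kernel estimate in the first stage, its guaranteed rates are $M^{-2/5}$ for the nonlinearity and $M^{-2/15}$ for the dynamics. Parametric and semiparametric methods reach $M^{-1/2}$ [2], [3]. That is not the limit either, because the noise filter in [1] need not be invertible. Spectral zeros are known to accelerate linear estimation when the spectrum is given [4].

Classical methods that adapt to an unknown spectrum [5]–[7] work in the $M^{-1/2}$ regime, under regularity conditions such as invertibility. Two other lines of work are close to our question. Signals obeying an unknown linear recurrence can be recovered from white Gaussian noise at a logarithmic cost [8], [9]. For independent bivariate Gaussian observations with unknown variances, the known-variance accuracy for their common mean is attainable up to logarithms, apart from the contribution of the best observation [10]. We know of no earlier result that determines the cost of adapting to an arbitrary spectrum.

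We measure this cost in data length and show that: 1) a quantity $\rho_M$ limits the accuracy when the noise model is known; 2) slightly more than twice the data compensate for not knowing the model, with no logarithmic loss; 3) the factor two cannot be lowered for wide-sense stationary noise; and 4) for rational noise filters, the optimal rate is an explicit power of $M$, which can be arbitrarily high.

## II. Statement of the Problem

We observe $u_{1-s},\ldots,u_M$ and

$$y_k=\sum_{i=0}^s\gamma_i\mu(u_{k-i})+z_k,\qquad \mu(u)=c^Tf(u),\qquad k=1,\ldots,M,$$

where $f$ is a known vector of $m$ basis functions.

*Assumption 1:* The inputs are i.i.d., $f(u_0)$ is bounded, and $\Sigma=\operatorname{Cov}f(u_0)$ is nonsingular.

*Assumption 2:* The order $s$ is known, $\gamma_0=1$ and $c\ne0$.

*Assumption 3:* The noise $z_k=\sum_{i\ge0}\omega_i\varepsilon_{k-i}$ is independent of the input, and $0<\sum|\omega_i|<\infty$. The $\varepsilon_k$ are bounded, zero-mean and uncorrelated, with common variance $\sigma^2>0$.

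Assumption 1 excludes a free additive constant in $\mu$. In [1], that constant is fixed by knowing $\mu$ at one point.

As in [2], we estimate $\theta=(\theta_0,\ldots,\theta_s)\in\mathbb R^p$, where $\theta_i=\gamma_ic$ and $p=m(s+1)$. The estimates $\hat c=\hat\theta_0$ and $\hat\gamma_i=\hat\theta_i^T\hat c/\|\hat c\|^2$ inherit the rate of $\hat\theta$.

We write $*$ for convolution, $q$ for the unit delay, $\check\psi$ for time reversal, and $\tilde\psi(\lambda)=\sum_j\psi_je^{\mathrm ij\lambda}$. Integrals over frequency are normalized to total mass one. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(4)}$ are the operator, Frobenius and Schatten-4 norms.

## III. Background of the Approach

Let $T_N$ be the covariance matrix of $z_1,\ldots,z_N$, which is positive definite. For a scalar or vector sequence $a=(a_0,\ldots,a_s)$, let $K_N(a)$ be the matrix of the form $\varphi\mapsto\|a*\varphi\|^2$ on filters of length $N$. Define

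$$\mathcal J_N(a)=\operatorname{tr}\big(T_N^{-1}K_N(a)\big),\qquad \rho_N^{-2}=\min_{a\in\mathbb R^{s+1},\ \|a\|=1}\mathcal J_N(a).$$

Equivalently,

$$\mathcal J_N(a)=\int\|\tilde a\|^2k_N,\qquad k_N(\lambda)=\max_\varphi\frac{|\tilde\varphi(\lambda)|^2}{E|(\varphi*z)_0|^2},\tag{1}$$

where the maximum is over complex filters of length $N$. Thus $\mathcal J_N$ increases with $N$, and $\rho_N=O(N^{-1/2})$. Summing over channels gives $\|a\|^2\le\rho_N^2\mathcal J_N(a)$ for vector sequences too.

*Theorem 1:* Let the $\varepsilon_k$ be i.i.d. with a density of finite Fisher information $i_\varepsilon$, and let $E\mu(u_0)=0$. Put

$$r=\|c\|\,\rho_M\big/\sqrt{\sigma^2i_\varepsilon\operatorname{Var}\mu(u_0)}.$$

There is a second system with the same noise, $\|\theta'-\theta\|=r$ and $\|c'-c\|\ge2^{-s}r$, whose data law is within total variation distance $1/2$ of the first. Hence every estimator, even one that knows the noise law, errs by at least half these distances with probability at least $1/4$ for one of the two systems.

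*Proof:* Appendix A.

*Remark 1:* Systems with $E\mu(u_0)=0$ exist whenever $m\ge2$. The condition can be dropped if the output has an unknown constant offset. Such an offset does not affect the estimator below.

## IV. Two-Stage Estimation Without a Noise Model

The residual of a wrong parameter fills in the spectral zeros that we want to exploit. We therefore compare parameters in pairs, with a weight regularized at the scale of their difference.

Fix $\alpha\in(0,1/2)$ and put

$$N_0=\lceil(1/4-\alpha/2)M\rceil,\qquad h=\lfloor\alpha M/8\rfloor,\qquad L=N_0+h.$$

Relabel time so that the record starts at $-2L-2h$. Only outputs with $|k|\le2L+2h$ are used, which leaves at least $\alpha M-5$ later inputs.

Let $\mathcal O$ be the $L$-dimensional space of odd filters, $\psi_{-j}=-\psi_j$, supported on $[-L,L]$. Let $\mathcal R=\{t:|t|\le L+2h\}$ and $n=|\mathcal R|$. For a sequence $v$, define $H(v):\mathcal O\to\mathbb R^n$ by $H(v)\psi=n^{-1/2}(\psi*v)|_{\mathcal R}$.

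*Stage 1 (Input moments):* From the later inputs, compute the sample mean $\hat f$ and covariance $\hat\Sigma$ of $f(u_k)$. If $\hat\Sigma$ is singular, return zero.

*Stage 2 (Comparisons):* For $\vartheta\in\mathbb R^p$, let $H_\vartheta$ be $H$ applied to the residual $y_k-\sum_i\vartheta_i^Tf(u_{k-i})$. For $\delta=\vartheta-\vartheta'\ne0$, set

$$a_i=\hat\Sigma^{1/2}\delta_i,\qquad\Lambda_a\psi=\sqrt\kappa\,a*\psi,\qquad\zeta_k=\sum_i\tau_{k-i}\,\delta_i^T\big(f(u_{k-i})-\hat f\big).$$

Here $\tau_k=(1-|k|/h)_+$, and $\kappa\ge1$ is a sufficiently large constant depending only on $\alpha$ and $m$. Define $S(\vartheta,\vartheta)=0$ and

$$S(\vartheta,\vartheta')=\operatorname{tr}\Big[\big(H_\vartheta^TH_\vartheta+H_{\vartheta'}^TH_{\vartheta'}+2\Lambda_a^T\Lambda_a\big)^{-1}(H_\vartheta+H_{\vartheta'})^TH(\zeta)\Big].$$

This statistic is antisymmetric, and positive values favor $\vartheta$. Choose $\hat\theta$ with

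$$\sup_{\vartheta'}S(\vartheta',\hat\theta)\le\inf_\vartheta\sup_{\vartheta'}S(\vartheta',\vartheta)+1.\tag{2}$$

A measurable choice exists because $S$ is semialgebraic. The selection rule (2) is borrowed from Baraud, Birgé and Sart [11].

*Theorem 2:* Under Assumptions 1–3, let $N=\lceil(1/2-\alpha)M\rceil$. For every $\eta>0$ there are $C$ and $M_0$ such that, for $M\ge M_0$,

$$P\big\{\mathcal J_N(\hat\theta-\theta)\le C^2\big\}\ge1-\eta,\qquad\text{and hence}\qquad P\big\{\|\hat\theta-\theta\|\le C\rho_N\big\}\ge1-\eta.$$

The constants depend only on $\alpha,\eta,s$ and the law of $f(u_0)$. In particular, they do not depend on $\theta$ or on the noise.

*Proof:* Appendix B.

## V. Sharpness of the Factor Two

*Theorem 3:* Fix $\alpha\in(0,1/4)$, and an input and a system satisfying Assumptions 1 and 2. There is $\beta>0$ such that, for every large $M$, one can find $r>0$, an innovation sequence with $|\varepsilon_k|\le1$, and a family of finite filters with $\sum|\omega_i|\le1$, satisfying Assumption 3 and the following.

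(a) If the filter is known, a least squares estimate from the first $N=\lceil(1/2+\alpha)M\rceil$ outputs has error at most $e^{-\beta M}r$ with probability $1-o(1)$. Also, $\rho_N\le e^{-\beta M}r$. Both bounds are uniform over the family.

(b) If only the family is known, every estimator based on all $M$ outputs has $\|\hat c-c\|\ge r$ with probability at least $1/8$, for some filter in the family and either the given system or a neighboring one.

*Proof:* Appendix C.

The innovations in this example are white but not independent. A price remains when they are i.i.d.

*Theorem 4:* Fix an input and a system as above, any $M$, and any $A>0$. There are bounded i.i.d. innovations, a family of finite filters, and $r>0$ such that $\rho_{2\lceil M/3\rceil+1}\le r/A$ throughout the family, while (b) holds with probability at least $1/12$.

*Proof:* Appendix D.

*Remark 2:* The ratios $2$ and $3/2$ also occur as sample counts for exact frequency recovery, in Prony's method and in forward–backward smoothing [12]. Theorem 4 uses the parameter count behind the second ratio. Theorem 3 uses a different mechanism, since sums of about $M/4$ undamped sinusoids have only about $3M/4$ parameters.

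## VI. Example

*Corollary 5:* Let $\sum\omega_iq^i$ be rational, with distinct unit-circle zeros of multiplicities $p_1,p_2,\ldots$, conjugates counted separately. Let $\nu$ be the least nonnegative integer with $\sum_j(p_j-\nu)_+\le s$. Then

$$\rho_M\asymp M^{-\max(1/2,\,\nu)}.$$

The estimator (2) attains this rate in probability. Under the conditions of Theorem 1, the rate is optimal.

*Proof:* Appendix E.

Thus $\rho_M$ beats $M^{-1/2}$ exactly when the filter has more than $s$ zeros on the circle, counted with multiplicity. For instance, take the system simulated in [1], where $s=2$, and change its noise filter to $(1+q+q^2+q^3)^j$. Both $c$ and $\gamma$ are then recovered at rate $M^{-j}$, with no knowledge of the filter.

The filter $\exp(-(1-q)^{-1/2})$ has summable coefficients and a zero of infinite order. By (1) and Corollary 5, the error is then $O(M^{-j})$ in probability for every $j$.

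## VII. Conclusion

In the wide-sense stationary setting, dispensing with the noise model costs a factor of two in data length in the worst case. For rational filters it costs nothing in the rate. Two questions remain open here: the exact fraction between $1/2$ and $2/3$ for i.i.d. innovations, and a practical algorithm for the nonconvex problem (2).

## Appendix

We use Mahler's inequality [13]: for a polynomial $P$ of degree at most $D$, the sum of the moduli of its coefficients is at most $2^D\mathcal M(P)$, where $\mathcal M(P)=\exp\int\log|P(e^{\mathrm i\lambda})|$.

We also use, for filters $\psi$ of length $N$,

$$\|a*\psi\|\ge(2N+2s)^{-s}\|a\|\,\|\psi\|.\tag{3}$$

To see this, split each channel of $a$ into linear factors whose larger coefficient has modulus one. Each factor is undone by a forward or backward recursion of norm at most $N+s$.

### A. Proof of Theorem 1

Take a minimizer $a$ in the definition of $\rho_M$, rescaled to norm $r/\|c\|$. Since $\mathcal J_M(a)$ depends only on $|\tilde a|$, we may take $a$ minimum phase with $a_0>0$. Then $a_0=\mathcal M(a)\ge2^{-s}\|a\|$. Put $c'=(1+a_0)c$ and $\gamma'=(\gamma+a)/(1+a_0)$. The stated distances hold, and the outputs differ by $\xi=a*\mu(u)$.

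Let $\Omega:\ell^2(\mathbb Z)\to\mathbb R^M$ be the noise filter, so that $\sigma^2\Omega\Omega^T=T_M$. Shifting the innovations by $v=\sigma^2\Omega^TT_M^{-1}\xi$ shifts the outputs by $\xi$, and $\|v\|^2=\sigma^2\xi^TT_M^{-1}\xi$.

A shift by $v_k$ moves the root density of $\varepsilon_k$ by at most $\sqrt{i_\varepsilon}|v_k|/2$ in $L^2$. Squared Hellinger distance is subadditive over products and decreases under mappings. Averaging over the input bounds it, for the data, by

$$\tfrac14i_\varepsilon\sigma^2E\,\xi^TT_M^{-1}\xi=\tfrac14i_\varepsilon\sigma^2\operatorname{Var}\mu(u_0)\,\mathcal J_M(a)=\tfrac14.$$

The total variation distance is therefore at most $1/2$. ∎

### B. Proof of Theorem 2

Constants $C$ may depend on $\alpha,s$ and the law of $f(u_0)$. Let $R$ be a large constant and then take $M$ large. With $\ell=2L+s+1$, we have $h\ge s$ and $\ell\le n\le9h/\alpha$.

*Step 1: Notation.* Condition on the noise and on Stage 1. The vectors $x_k=\hat\Sigma^{-1/2}(f(u_k)-Ef(u_0))$ entering Stage 2 are i.i.d. and centered, with covariance $V$, say. Put $e=\hat\Sigma^{-1/2}(Ef(u_0)-\hat f)$. Outside an event of probability $CR^{-1/4}+o(1)$,

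$$\|V-I\|\le\beta_0/6,\qquad\|x_k\|\le C,\qquad h\|e\|^2\le R^{1/4},$$

where $\beta_0$ comes from Lemma 6. Assume these bounds.

Define $X:\mathbb R^{m\ell}\to\mathbb R^n$ by

$$(Xv)_t=(\kappa n)^{-1/2}\sum_{j=-L}^{L+s}v_j^Tx_{t-j}.$$

Define $X'$ and $X''$ in the same way, replacing $x_k$ by $\tau_kx_k$ and $\tau_ke$, respectively. Direct calculation gives

$$\|X\|_F\le\|x\|,\qquad\|EX^TX\|\le2/\kappa,\qquad\|EXX^T\|\le2m.\tag{4}$$

The same bounds hold for $X'$, and $\|X''\|_F\le R^{1/8}$.

Put $Z=H(z)$. Odd filters remove constants, so

$$H_\theta=Z,\qquad H_{\theta-\delta}=Z+X\Lambda_a,\qquad H(\zeta)=(X'+X'')\Lambda_a.$$

For $a\ne0$, choose a basis $(\psi_j)$ of $\mathcal O$ that is orthonormal for $Z^TZ+\Lambda_a^T\Lambda_a$. Let $U$ and $W$ have columns $U_j=Z\psi_j$ and $W_j=\Lambda_a\psi_j$. Then $U^TU+W^TW=I$. Define

$$d=d(a)=\|W\|_F^2=\operatorname{tr}\big[(Z^TZ+\Lambda_a^T\Lambda_a)^{-1}\Lambda_a^T\Lambda_a\big].$$

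Finally, let $B_{kl}$ be the matrix with entries $B_{kl}(i,j)=\sum_tU_i(t)W_{j,l}(t-k)$, where $l\le m$ denotes the channel.

*Step 2: Expansion.* Put $Y=XW/2$ and $D=U^TY+Y^TU+2Y^TY$. Then

$$S(\theta,\theta-\delta)=\operatorname{tr}[P(X'+X'')W],\qquad P=(I+D)^{-1}(U+Y)^T.$$

We have $I+D=(U+Y)^T(U+Y)+Y^TY+W^TW\succeq I/2$. Hence $P$ and $(I+D)^{-1}Y^T$ have norm at most $\sqrt2$, and $\|(I+D)^{-1}D\|_{(4)}\le7\|Y\|_{(4)}$.

With $P_1=Y^T-(U^TY+Y^TU)U^T$,

$$P-U^T-P_1=-(I+D)^{-1}(DP_1+2Y^TYU^T).$$

The right side has Frobenius norm at most $25\|Y\|_{(4)}^2$. Therefore

$$S(\theta,\theta-\delta)\ge S_1+S_2-7\|XW\|_{(4)}^2\|X'W\|_F-\sqrt{2d}\,R^{1/8},\tag{5}$$

where $S_1=\operatorname{tr}(U^TX'W)$ and

$$2S_2=\langle XW,X'W\rangle-\langle U^TXW+W^TX^TU,\ U^TX'W\rangle.$$

*Step 3: Moments.* Let $\pi_k=\tau_k/h$, a probability distribution. By Lemma 6, $B_{kl}$ is symmetric on its support. If $V=I$, independence gives

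$$ES_2=\frac h{2\kappa n}\Big(d-2\sum_{k,l}\pi_k\|B_{kl}\|_F^2\Big).$$

For general $V$, the bracket changes by at most $3\|V-I\|d$, because $\sum_l\|B_{kl}\|_F^2\le d$. Lemma 6 now yields

$$ES_2\ge\frac{\alpha\beta_0}{36\kappa}\,d-C.\tag{6}$$

For a unit vector $w$, each of the $m\ell$ coordinates of $\kappa nX^TXw$ is a quadratic form in $x$. Its terms with two distinct time indices have total variance at most $8n$. The terms with equal indices are uncorrelated with these and contribute at most $Cn$ over all coordinates together. Thus $E\|X^TXw\|^2\le\kappa^{-2}(4+8m+C/n)$. Applying this to the columns of $W$, and using (4),

$$E\|XW\|_{(4)}^4\le13md/\kappa^2,\qquad E\|X'W\|_F^2\le2d/\kappa.\tag{7}$$

*Step 4: Uniform bound.* Work on the event of Lemma 8, and let $d(a)\le R$. Then $|S_1|\le CR^{5/8}$. By polarization, $S_2$ is a fixed combination of squares of the Frobenius norms in that lemma. These norms have mean at most $C\sqrt R$ and variance at most $C$, so $|S_2-ES_2|\le CR^{5/8}$. From (5)–(7),

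$$S(\theta,\theta-\delta)\ge\Big(\frac{\alpha\beta_0}{36\kappa}-\frac{7\sqrt{26m}}{\kappa^{3/2}}\Big)d(a)-CR^{7/8}.$$

Fix $\kappa=\kappa(\alpha,m)$ so that the bracket is positive, and call the bracket $2\beta_1$.

Apply this bound at all levels $2^jR$, $j\ge0$. The total failure probability is at most $C/R$. For large $R$ we obtain, simultaneously for all $\delta$,

$$S(\theta,\theta-\delta)\ge\begin{cases}\beta_1d(a),&d(a)>R,\\1-\beta_1R,&d(a)\le R.\end{cases}$$

Antisymmetry and (2) give $S(\theta,\hat\theta)\le\beta_1R$. So either $\hat\theta=\theta$, or the $a$ corresponding to $\delta=\theta-\hat\theta$ satisfies $d(a)\le R$.

Lemma 9 then bounds $\mathcal J_{2N_0+1}(a)$ by a constant depending on $R$, outside a noise event of probability $1/R$. By (1), $\mathcal J_N(\delta)\le C\mathcal J_{2N_0+1}(a)$. Choosing $R$ large in terms of $\eta$ completes the proof. ∎

### C. Proof of Theorem 3

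The notation here is independent of Section IV. Put $L=\lceil(1+\alpha)M/4\rceil$, $n=M-2L$ and $D=2L-1-n=\alpha M+O(1)$. Let $\mathcal R=[D-L+1,L-1]$, which has $n$ points, and label the $M$ observation times as $\mathcal R+[-L,L]$.

*Step 1: A reference signal.* Define an even filter by

$$\tilde\psi^0(\lambda)=\prod_{j=1}^L\frac{\cos\lambda-\cos\lambda_j}2.$$

Take the $\lambda_j\in(0,\pi)$ distinct and so close to $\pi$ that $\psi^0$ is within $e^{-M}$, in $\ell^1$, of the binomial filter with transform $\cos^{2L}(\lambda/2)$. Put

$$g_t=\sum_j\cos\lambda_jt,\qquad Q(q)=(q-b)^D,\qquad b=1+1/n,\qquad z^0=Q*g.$$

Then $\psi^0*z^0=0$. Let $\mathcal V$ consist of all $(\varphi*z^0)|_{\mathcal R}$ with $\varphi$ even and supported on $[-L,L]$.

Suppose $v\in\mathbb R^{\mathcal R}$ is orthogonal to $\mathcal V$. The values $\tilde\varphi(\lambda_j)$ can be prescribed freely, so $\check Q*v$ is orthogonal to every sequence $\cos\lambda_jt$. It is supported on $[-L+1,L-1]$. The transform of its even part is thus a polynomial of degree below $L$ in $\cos\lambda$ with $L$ roots, and vanishes. Hence

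$$Q(1/q)v(q)=-Q(q)v(1/q),$$

so $v(q)$ has a zero of order at least $D$ at $b$.

Apply Taylor's formula to the polynomial $q^{L-1-D}v(q)$, whose degree is below $n$. For $|\lambda|\le D/(8n)$ and large $M$,

$$|\tilde v(\lambda)|\le\binom nD\Big(\frac D{8n}+\frac1n\Big)^Db^n\|v\|_1\le3\cdot2^{-D}\|v\|_1.$$

At all other frequencies, $\tilde\psi^0$ is exponentially small in $M$. Therefore $\|\psi^0*v\|\le e^{-2\beta M}\|v\|$ for some $\beta=\beta(\alpha)>0$. By duality, there is a linear map $\xi\mapsto\varphi^\xi$ from $\mathbb R^M$ to even filters such that

$$\big\|(\psi^0*\xi+\varphi^\xi*z^0)|_{\mathcal R}\big\|\le e^{-2\beta M}\|\xi\|.\tag{8}$$

*Step 2: The noise family.* For $\xi\in[-1,1]^M$, put $\psi^\xi=\psi^0+\varphi^\xi/A$. For sufficiently large $A$, uniformly in $\xi$, this even filter is within $e^{-M}$ of $\psi^0$ in $\ell^1$ and still has $2L$ simple zeros on the circle. By (8), we can also ensure

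$$\big\|(\psi^\xi*(Az^0+\xi))|_{\mathcal R}\big\|\le2\sqrt Me^{-2\beta M}.$$

Extend $Az^0+\xi$ beyond the observation times so that its convolution with $\psi^\xi$ vanishes outside $\mathcal R$. The zeros are simple and on the circle, so the extension is bounded, uniformly in $\xi$.

Multiply it by a taper that equals one on the observation times and falls linearly to zero over $D'$ steps on each side. This changes the filtered sequence by $O(1/D')$ at $O(D')$ places. For large $D'$ we obtain finitely supported sequences $w^\xi$ with

$$\|\psi^\xi*w^\xi\|\le3\sqrt Me^{-2\beta M}.$$

Set $\omega_i^\xi=\varsigma w^\xi_{i+t_0}$, where a common $t_0$ makes the filters causal and a common $\varsigma>0$ ensures $\sum|\omega_i^\xi|\le1$.

To generate the innovations, toss a fair coin. On heads, $\varepsilon_{t_0}$ is a random sign and all other innovations vanish. On tails, $\varepsilon_{t_0}=0$ and all others are independent random signs. This is a white sequence with variance $1/2$.

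*Step 3: Proof of (b).* Draw $\xi$ uniformly. Given heads and the sign, the observed noise is uniform on a cube of side $2\varsigma$. Changing $c$ by a vector of norm $2r$ changes each output by at most $Cr$. With $r=\varsigma/(CM)$, the two conditional data laws are within total variation distance $1/2$. The average probability of an error of at least $r$ is thus at least $\frac12\cdot\frac14$, and some $\xi$ and one of the two systems attain it.

*Step 4: Proof of (a).* We have $E(\psi^\xi*z)_t^2\le9\varsigma^2Me^{-4\beta M}$. The bound on $\rho_N$ follows from (1) and (3).

Filter the first $N$ outputs and their regressors by $\psi^\xi$. This gives at least $\alpha M/3$ equations for $\theta$. It suffices to show that their design matrix has least singular value at least $M^{-C}$ with probability $1-o(1)$.

Replacing $\psi^\xi$ by the binomial filter truncated to $|j|\le M^{2/3}$ changes the entries by $O(e^{-M^{1/3}})$. Rows spaced $\lceil3M^{2/3}\rceil$ apart are then i.i.d., and their number tends to infinity. By Assumption 1, every linear form in a row has fourth moment at most $C$ times its squared second moment. By Chebyshev's inequality, their sample second-moment matrix dominates half its mean with probability $1-o(1)$. That mean dominates $M^{-C}I$ by (3). ∎

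### D. Proof of Theorem 4

Let $K=\lceil M/3\rceil$. Draw $\lambda_1,\ldots,\lambda_K$ uniformly from $(0,\pi)$ and $b_1,\ldots,b_K$ uniformly from the complex unit disc, all independently. Put $\omega_t=\sum_j\operatorname{Re}(b_je^{\mathrm i\lambda_jt})$ for $0\le t<D$, and $\omega_t=0$ otherwise. Let $\varepsilon_k=\pm1$ with probability $1/(2D)$ each, and $\varepsilon_k=0$ otherwise.

The unit-norm filter $\psi$ of length $2K+1$ that annihilates these sinusoids satisfies $E(\psi*z)_0^2\le C_M/D$. By (1) and (3), $\rho_{2K+1}\to0$ uniformly as $D\to\infty$.

With probability tending to $1/e$, exactly one nonzero innovation affects the record, and it affects all of it. By rotation invariance of the $b_j$, the noise record then has the law $\mathcal Q$ of $\big(\sum_j\operatorname{Re}(b_je^{\mathrm i\lambda_jk})\big)_{k=0}^{M-1}$. This law does not depend on $D$.

We claim that $\mathcal Q$ has a density. By analyticity, it suffices to find one point where its parametrization has rank $M$. Take distinct $\lambda_j$, and let $v$ be orthogonal to all partial derivatives. Then

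$$\tilde v(\lambda_j)=0,\qquad\operatorname{Re}\big(b_j\tilde v'(\lambda_j)\big)=0.$$

The first condition gives $v=\psi*w$, where $w$ has length at most $M-2K\le K$. Choose $b_j$ with $b_j\tilde\psi'(\lambda_j)>0$. The second condition becomes $\sum_{i<K}w_i\cos i\lambda_j=0$ for all $j$, which forces $w=0$. This proves the claim.

Translation is continuous in $L^1$. So there is $r>0$, independent of $D$, for which a change of norm $2r$ in $c$ moves the conditional output law by at most $1/2$ in total variation. The error probability is at least $1/(4e)-o(1)>1/12$. Now take $D$ large. ∎

### E. Proof of Corollary 5

Let the zeros be $e^{\mathrm i\lambda_j}$. The noise spectrum is a doubling weight. For such weights, $1/k_N(\lambda)$ is comparable to the integral of the weight over $[\lambda-1/N,\lambda+1/N]$ [14]. Thus

$$k_N(\lambda)\asymp N\prod_j\big(|e^{\mathrm i\lambda}-e^{\mathrm i\lambda_j}|+1/N\big)^{-2p_j}.$$

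The real polynomial $a(q)=\prod_j(q-e^{\mathrm i\lambda_j})^{(p_j-\nu)_+}$ has degree at most $s$, and (1) gives $\mathcal J_N(a)\lesssim N^{\max(1,2\nu)}$.

Conversely, $\mathcal J_N(a)\gtrsim N\|a\|^2$ for every $a$. For $\nu\ge1$, integrate (1) over arcs of length $1/N$ around the zeros. Equivalence of norms for polynomials of degree at most $s$ on the rescaled arcs gives

$$\mathcal J_N(a)\gtrsim\sum_j\sum_{i\ge0}N^{2(p_j-i)}|a^{(i)}(e^{\mathrm i\lambda_j})|^2.$$

By minimality of $\nu$, at least $s+1$ terms have $i\le p_j-\nu$. Hermite interpolation then gives $\mathcal J_N(a)\gtrsim N^{2\nu}\|a\|^2$. The remaining claims follow from Theorems 1 and 2. ∎

### F. Technical Lemmas

We return to the notation of Section IV and Appendix B. The first lemma is the source of the factor two. It needs room in the record to apply two filters in either order, a device also used in [8], [9].

*Lemma 6:* For $|k|<h$, the matrices $B_{kl}$ are symmetric. There is $\beta_0=\beta_0(\alpha)\in(0,1)$ such that, for every noise sequence and every $a\ne0$,

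$$2\sum_{k,l}\pi_k\|B_{kl}\|_F^2\le(1-\beta_0)d+C.$$

*Proof:* For $|k|<h$, the interval $k+[-L,L+s]$ lies in $\mathcal R$. Since $\check\psi_j=-\psi_j$,

$$B_{kl}(i,j)=-\sqrt{\kappa/n}\,(\check a^{(l)}*\psi_j*\psi_i*z)_k,$$

where $a^{(l)}$ is the $l$th channel of $a$. This is symmetric in $i$ and $j$.

Put $F(t',t)=\sum_jW_j(t')U_j(t)\in\mathbb R^m$, extended by zero to $\mathbb Z^2$. Its squared $\ell^2$ norm is $\|F\|^2=\|WU^T\|_F^2\le d$. Also $\|\tilde F(\lambda,\lambda')\|^2\le mn^2$, since $\|WU^T\|\le1$. By symmetry,

$$\sum_l\|B_{kl}\|_F^2=\sum_l\operatorname{tr}B_{kl}^2=\sum_{t',t}\langle F(t',t),F(t-k,t'+k)\rangle.$$

Let $p_\pm=\tilde\pi(\lambda\pm\lambda')$. These lie in $[0,1]$ because $\pi$ is triangular. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_{k,l}\pi_k\|B_{kl}\|_F^2\le\iint p_-\|\tilde F(\lambda,\lambda')\|\,\|\tilde F(\lambda',\lambda)\|\le\iint p_-\|\tilde F\|^2.$$

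Now $\tilde F(\lambda,\lambda')=\sqrt\kappa\,\tilde a(\lambda)\sum_j\tilde\psi_j(\lambda)\tilde U_j(\lambda')$. The filters are odd, so $\|\tilde F\|$ is even in $\lambda$, and $p_-$ may be replaced by $p_+$. Adding the two bounds,

$$2\sum_{k,l}\pi_k\|B_{kl}\|_F^2\le\iint\big[1+p_-p_+-(1-p_-)(1-p_+)\big]\|\tilde F\|^2.\tag{9}$$

Since $\iint p_-p_+=h^{-2}$, the second term contributes at most $mn^2/h^2\le C$.

Let $\nabla_k^\pm$ be the difference operator with step $(k,\pm k)$. The subtracted term in (9) equals

$$\tfrac14\sum_{k,k'}\pi_k\pi_{k'}\|\nabla_k^-\nabla_{k'}^+F\|^2.$$

If $G$ is supported on at most $2n$ consecutive values of $t$ and $0<|k|\le n$, then $\lceil2n/|k|\rceil$ steps move its support off itself. Telescoping gives $\|\nabla_k^\pm G\|\ge|k|\,\|G\|/(3n)$. Apply this twice and use $\sum\pi_kk^2=(h^2-1)/6$. The subtracted term is at least

$$\frac{(h^2-1)^2}{144(3n)^4}\|F\|^2\ge\beta_0\|F\|^2.$$

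Since $\|F\|^2\le d$, the lemma follows. ∎

Let $\Pi_a$ be the orthogonal projector onto the range of $\iota_a\psi=(Z\psi,\Lambda_a\psi)$. The next bound does not depend on $M$, which is why no logarithm appears in Theorem 2.

*Lemma 7:* For $R\ge1$ and $0<\epsilon\le1$, the set $\{\Pi_a:a\ne0,\ d(a)\le R\}$ has an $\epsilon$-net in Frobenius norm with at most $(CR/\epsilon)^{5p}$ elements.

*Proof:* We bound the size of any finite set $\mathcal A$ of such $a$ whose projectors are $\epsilon$-separated. Choose in $\mathcal A$ a basis $(a^i)$ of its span with maximal volume. By Cramer's rule, all elements of $\mathcal A$ have coordinates in $[-1,1]$. Hence, on $\mathcal A$,

$$\Lambda_a^T\Lambda_a\preceq\Gamma:=p\sum_i\Lambda_{a^i}^T\Lambda_{a^i},\qquad\operatorname{tr}[(Z^TZ+\Gamma)^{-1}\Gamma]\le p\sum_id(a^i)\le p^2R.$$

Diagonalize $\Gamma$ relative to $Z^TZ+\Gamma$. Let $\mathcal O_1$ be spanned by the eigenvectors with eigenvalue above $1/2$, and $\mathcal O_2$ by the others. Then $\dim\mathcal O_1\le2p^2R$, $Z\mathcal O_1\perp Z\mathcal O_2$, and $\Gamma\preceq Z^TZ$ on $\mathcal O_2$.

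Let $|a|_*$ be the Frobenius norm of the map $Z\psi\mapsto\Lambda_a\psi$, $\psi\in\mathcal O_2$. This is a Euclidean seminorm on $\mathbb R^p$, and $|a|_*^2\le2p^2R$ on $\mathcal A$.

For $a\in\mathcal A$ and $\psi=\psi_1+\psi_2$ with $\psi_i\in\mathcal O_i$, we have $\|Z\psi_2\|\le\|\iota_a\psi\|$ and hence $\|\iota_a\psi_1\|\le3\|\iota_a\psi\|$. Let $\Pi_a^1$ project onto $\iota_a\mathcal O_1$. Then

$$(I-\Pi_{a'})\iota_a\psi=(I-\Pi_{a'})\big[(\Pi_a^1-\Pi_{a'}^1)\iota_a\psi_1+(0,\Lambda_{a-a'}\psi_2)\big].$$

The projectors $\Pi_a$ and $\Pi_{a'}$ have equal rank, so

$$\|\Pi_a-\Pi_{a'}\|_F\le\sqrt2\big(3\|\Pi_a^1-\Pi_{a'}^1\|_F+|a-a'|_*\big).\tag{10}$$

All spaces $\iota_a\mathcal O_1$ lie in a fixed space of dimension $D\le CR$. In it, the entries of $\Pi_a^1$ are ratios of polynomials in $a$ of degree at most $2D$, with a common positive denominator. Compare each entry with a grid of mesh $\epsilon/(20D)$ in $[-1,1]$. This amounts to taking the signs of at most $CD^3/\epsilon$ polynomials.

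A family of $w$ polynomials of degree at most $g$ in $p$ variables has at most $(C_pgw)^p$ sign patterns [15]. So $\mathcal A$ splits into at most $(CR^4/\epsilon)^p$ classes on which $\|\Pi_a^1-\Pi_{a'}^1\|_F\le\epsilon/20$. Split each class into at most $(C\sqrt R/\epsilon)^p$ parts of $|\cdot|_*$-diameter at most $\epsilon/4$. By (10), each part contains at most one element. ∎

*Lemma 8:* Let $R\ge1$, and let $F_a$ be any of

$$\|XW\|_{(4)},\quad\|X'W\|_F,\quad\|(X\pm X')W\|_F,\quad\|U^TXW+W^TX^TU\pm U^TX'W\|_F,\quad|S_1|/\sqrt R.$$

For $d(a)\le R$ we have $\operatorname{Var}F_a\le C$. With probability at least $1-C/R$, the bound $|F_a-EF_a|\le CR^{1/8}$ holds for all such $a$ simultaneously.

*Proof:* We use Talagrand's inequality [16]: a convex 1-Lipschitz function $F$ of independent vectors of norm at most $b$ satisfies $P\{|F-EF|>t\}\le Ce^{-t^2/(Cb^2)}$.

By (4), each $F_a$ is a 3-Lipschitz seminorm of $x$. This gives the variance bound. A union bound gives the deviation bound on the 1-net of Lemma 7.

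Regard $X$ as the operator $(v,w)\mapsto(Xw,0)$ on $\mathbb R^n\oplus\mathbb R^{m\ell}$, and likewise $X'$. Each $F_a$ is then a Schatten norm of $\Xi\Pi_a$ or $\Pi_a\Xi\Pi_a$, or equals $|\operatorname{tr}\Xi\Pi_a|/\sqrt R$, where $\Xi$ is a fixed combination of $X,X^T,X'$. With $\Delta=\Pi_a-\Pi_{a'}$,

$$|F_a-F_{a'}|\le\|\Xi\Delta\|_F+\|\Xi^T\Delta\|_F+|\operatorname{tr}\Xi\Delta|.$$

By (4), the right side is a seminorm of $x$ whose mean and Lipschitz constant are at most $C\|\Delta\|_F$. Its $L^{160p}$ norm is therefore at most $C\|\Delta\|_F$.

Chain through the $2^{-j}$-nets of Lemma 7. The supremum of the difference between $F_a$ and its value at the nearest point of the 1-net has $L^{160p}$ norm at most

$$C\sum_{j\ge0}2^{-j}(CR2^j)^{10p/(160p)}\le CR^{1/16}.$$

This also bounds the difference of the means. Markov's inequality finishes the proof. ∎

*Lemma 9:* Let $R\ge1$, $k=\lfloor2R\rfloor+1\le h$ and $C_1=2^{4+36/\alpha}$. With probability at least $1-1/R$ over the noise, every $a\ne0$ with $d(a)\le R$ satisfies

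$$\mathcal J_{2N_0+1}(a)\le8pR^2C_1^k.$$

*Proof:* Write $T$, $K$ and $\mathcal J$ for the quantities of Section III on filters supported in $[-N_0,N_0]$. Even and odd filters are orthogonal for both $T$ and $K$. On each of these two subspaces, define

$$G(\varphi)=n^{-1}\sum_{t\in\mathcal R+[-h,h]}(\varphi*z)_t^2,$$

and let $G$ be the direct sum of the two forms. Then $EG\preceq2T$.

Take $\varphi$ even or odd, $1\le j\le h$, $g=\lfloor h/j\rfloor$ and $v\in\mathbb R^j$. Put $Q(q)=\sum_{i=1}^jv_i(q^i\mp q^{-i})$, with the sign chosen so that $\psi=Q(q^g)\varphi$ belongs to $\mathcal O$. We claim that

$$\|Z\psi\|^2\le4\|v\|_1^2G(\varphi),\qquad\|\Lambda_a\psi\|^2\ge4\|v\|_1^2C_1^{-j}K(\varphi).\tag{11}$$

The first bound is the triangle inequality. For the second, average $|\tilde\varphi|^2\|\tilde a\|^2$ over translations by multiples of $2\pi/g$. The result is $P(g\lambda)$, where $P$ is a nonnegative trigonometric polynomial with mean $K(\varphi)$ and degree at most $n/g\le18j/\alpha$. Jensen's and Mahler's inequalities give

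$$\|a*\psi\|^2=\int|\tilde Q|^2P\ge\mathcal M(Q)^2\mathcal M(P)\ge4\|v\|_1^2\,2^{-4j-36j/\alpha}K(\varphi),$$

which proves (11).

Suppose $K(\varphi)\ge C_1^kG(\varphi)$ for some nonzero even or odd $\varphi$. By (11) with $j=k$, we would have $\|\Lambda_a\psi\|\ge\|Z\psi\|$ on a $k$-dimensional subspace. The min–max principle would give $d(a)\ge k/2>R$. Hence $K\prec C_1^kG$, and in particular $G$ is invertible.

Next use (11) with $j=1$ on each parity subspace. The min–max principle gives

$$2d(a)\ge\operatorname{tr}[(C_1G+K)^{-1}K]\ge\frac{\operatorname{tr}(G^{-1}K)}{2C_1^k}.$$

By the Cauchy–Schwarz inequality,

$$\mathcal J(a)^2\le\operatorname{tr}(G^{-1}K)\operatorname{tr}(T^{-1}GT^{-1}K)\le4RC_1^k\operatorname{tr}(T^{-1}GT^{-1}K).$$

The last trace is a nonnegative quadratic form in $a\in\mathbb R^p$ with mean at most $2\mathcal J(a)$. Apply Markov's inequality to its trace in a $\mathcal J$-orthonormal basis. With probability at least $1-1/R$, the form is at most $2pR\,\mathcal J(a)$ for all $a$. The lemma follows. ∎
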